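# A short proof that *GAB* finds the Bayes classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Kim [2019, Theorem 2.3.1]. The theorem says that, under a cluster assumption, the semi-supervised method *GAB* agrees with the Bayes classifier outside a set of small probability, except on an event that is exponentially unlikely in the number of labels. We attach one score to each labeling of the clusters, which removes the cluster-by-cluster comparison at the center of the original proof. The only probability inequalities used are Markov's inequality and the union bound. One further line of summation gives an exponent at least as good as the original under a weaker cluster assumption. We also state two regularity properties that the original proof uses tacitly, and show that the theorem is false if either is dropped.

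**Keywords:** Semi-supervised learning, Cluster assumption, *GAB*, Empirical risk minimization, Exponential convergence

## 1 Introduction

Semi-supervised learning uses unlabeled data to reduce the number of labels needed to train a classifier. The reduction can be large. If the unlabeled data reveal the regions on which the optimal classifier is constant, the labels only have to name these regions, and the chance of naming one wrongly decays exponentially [Castelli and Cover, 1995; Rigollet, 2007].

Kim [2019] established such a guarantee for *GAB*. In its idealized form, *GAB* keeps the models whose decision boundaries avoid the clusters and selects among them by accuracy on the labeled data. However, this is not a majority vote. The class of models is arbitrary, so it may be impossible to correct one cluster without changing others. A model may also make up for a wrong cluster by memorizing labels between the clusters. The longest step of the original proof deals with these two effects.

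In this paper, we show that this step can be omitted. We score whole labelings of the clusters and count every point outside the clusters as correctly classified. A wrong labeling can then be selected only if one sum of independent $\{-1,0,1\}$-valued variables with negative mean is nonnegative. Pairing each $-1$ with a $+1$ shows that this is exponentially unlikely.

In Section 2, we review earlier work. The idea of the proof and the results are given in Section 3, and conclusions follow in Section 4. All proofs are in Appendix A.

## 2 Review of existing analyses

### 2.1 *Majority vote* [Rigollet, 2007]

Rigollet [2007] analyzed the binary classifier that takes a majority vote in each cluster. Applying the inequality of Hoeffding [1963] to each vote gives an exponential bound on the excess risk within the clusters. The votes are taken separately, so the two effects described above do not arise.

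### 2.2 *GAB* [Kim, 2019]

The proof in Kim [2019, Appendix A.1] has three steps.

1. Every retained model is shown to predict a constant label on each cluster.
2. A good event is defined by requiring, in every cluster, that the count of the Bayes label exceed the count of each rival label plus the number of points outside the clusters. On this event, the accuracies of the selected model and the Bayes classifier are decomposed over the clusters and compared, and a wrong cluster leads to a contradiction.
3. The probability of the good event is bounded by Hoeffding's inequality and a union bound.

Kim et al. [2019, Proposition 1] give a companion result for virtual adversarial training, also with a three-step proof. We know of no other proof of the theorem.

We keep the first step in condensed form. The idea of conceding the points outside the clusters is also from Kim [2019]. We replace the second and third steps.

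### 2.3 Related techniques

The devices we use are classical. Counting the labelings of clusters appears in the transductive bounds of Derbeko et al. [2004]. Dominating a large class by finitely many functions is one-sided bracketing [van der Vaart and Wellner, 1996, Section 2.4]. Our tail bound is a special case of Hoeffding's, which we prove directly from the product $\prod_i(1+tZ_i)$. This product is the capital of a gambler who stakes a fixed fraction [Kelly, 1956], and Waudby-Smith and Ramdas [2024] develop its use for concentration.

## 3 Proposed proof

### 3.1 Motivation

With $K$ classes and $m$ clusters, there are only $K^m$ ways to label the clusters, however large the class of models is. Give each labeling a score: its number of correct predictions inside the clusters, plus the number of sample points outside them.

No model has more correct predictions than the score of its labeling. Hence the selected labeling scores at least the number of correct predictions of the Bayes classifier. But a wrong labeling scores less than this number on average, because the cluster assumption makes its loss on one cluster larger than anything it can gain outside.

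### 3.2 Theoretical Analysis

We follow the notation of Kim [2019]. Let $\mathcal X\subset\mathbb R^D$ be compact, let $d$ be a metric inducing the usual topology, and let $K\ge2$. Let $(X,Y)\in\mathcal X\times\{1,\dots,K\}$ have class-conditional densities that are continuous and positive on $\mathcal X$. The labeled data $(X_i,Y_i)$, $i\le n$, are independent copies of $(X,Y)$, with joint law $P^{(n)}$.

For a continuous $f:\mathcal X\to\mathbb R^K$, put $C(\mathbf x;f)=\operatorname{argmax}_k f_k(\mathbf x)$, with ties broken by the smallest index. The decision boundary $D(f)$ is the set where the maximum is attained more than once, and

$$\mathcal X(f,\xi):=\{\mathbf x\in\mathcal X: d(\mathbf x,D(f))<\xi\}.$$

With $P_k^0(\mathbf x)=\Pr(Y=k\mid X=\mathbf x)$, define

$$f^0_k:=P_k^0-\max_{k'\ne k}P^0_{k'}.$$

The same indices maximize $f^0_k$ and $P^0_k$. Thus $C(\cdot\,;f^0)$ is the Bayes classifier $C^{Bayes}$, and $D(f^0)$ is its decision boundary. For $\epsilon>0$, let

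$$\mathcal X_k(\epsilon):=\{f^0_k>\epsilon\},\qquad \mathcal X(\epsilon):=\bigcup_k\mathcal X_k(\epsilon),$$

$$\delta(\epsilon):=\Pr(X\notin\mathcal X(\epsilon)),\qquad \rho(\epsilon):=d(\mathcal X(\epsilon),D(f^0)).$$

Each $\mathcal X_k(\epsilon)$ is partitioned into finitely many open sets, called *clusters*. Let $m\ge1$ be the total number of clusters and $\mu$ the smallest of their probabilities. Openness may be understood in $\mathbb R^D$. It may also be understood relative to $\mathcal X$, provided that nonempty open subsets of $\mathcal X(\epsilon)$ have positive Lebesgue measure, as the original proof requires.

Let $\mathcal F$ be any class of continuous models containing $f^0$. Let $P^0_\epsilon$ be the law of $X$ given $X\in\mathcal X(\epsilon)$. For $f\in\mathcal F$, let $P_{f,\xi}$ be a probability measure on $\mathcal X(f,\xi)$ with a positive density. The two criteria of *GAB* are

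$$u_{\epsilon,\xi}(f):=P^0_\epsilon\Big\{\max_k f_k>\epsilon\Big\}+P_{f,\xi}\Big\{\max_k f_k<\epsilon\Big\},\qquad l_n(f):=\frac1n\sum_{i=1}^n I\big(C(X_i;f)=Y_i\big).$$

The first step of the original proof tacitly uses two regularity properties, which we include in the setting.

- **(R1)** The clusters are connected.
- **(R2)** $P_{f^0,\xi}\{\max_k f^0_k=\epsilon\}=0$.

Property (R1) justifies the assertion there that a classifier whose boundary avoids a cluster is constant on it. For $\xi\le\rho(\epsilon)$, property (R2) is equivalent to the assertion there that $u_{\epsilon,\xi}(f^0)=2$. Appendix A.3 shows that the theorem is false if either is dropped.

**Condition 1.** $\gamma:=\epsilon\mu-\delta(\epsilon)>0$.

**Theorem 3.1** [Kim, 2019, Theorem 2.3.1]. *Let $\epsilon>0$ and $0<\xi\le\rho(\epsilon)$. Let $\tilde{\mathcal F}$ be the set of maximizers of $u_{\epsilon,\xi}$ on $\mathcal F$, and let $\hat f$ be any maximizer of $l_n$ on $\tilde{\mathcal F}$. Under Condition 1, there is a constant $c_*>0$, independent of $n$, such that*

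$$P^{(n)}\Big\{\Pr\big\{C(X;\hat f)=C^{Bayes}(X)\big\}\ge1-\delta(\epsilon)\Big\}\ \ge\ 1-Km\exp(-nc_*^2/2).\tag{3.1}$$

The proof is in Appendix A.1.

The theorem leaves $c_*$ unspecified, and the shortest form of our argument gives $c_*=\gamma/\sqrt m$. The original argument gives $c_*=\gamma$. (It denotes $\gamma$ by $c_*^2$, but its use of Hoeffding's inequality yields $\exp(-n\gamma^2/2)$.) Grouping the labelings by their number of wrong clusters shows that our argument loses nothing in this constant.

**Proposition 3.2.** *Inequality (3.1) holds with*

$$c_*=\epsilon\mu-(1-1/K)\,\delta(\epsilon)\ \ge\ \gamma$$

*whenever this $c_*$ is positive, even if Condition 1 fails.*

For two classes, this allows twice as much probability outside the clusters as Condition 1 does.

**Remark 3.3.** The probabilistic argument uses only two facts: $f^0\in\tilde{\mathcal F}$, and every model in $\tilde{\mathcal F}$ predicts a constant label on each cluster. These are the facts supplied by the first step of the original proof. Both results therefore hold under any regularity conditions that make that step valid.

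## 4 Conclusions

We proved the guarantee for *GAB* by comparing each wrong labeling of the clusters directly with the Bayes classifier. The argument needs no cluster-wise counts, no decomposition of the empirical accuracy and no quoted concentration inequality. Like the original theorem, it concerns the population criterion $u_{\epsilon,\xi}$. The surrogate objective used in practice, with finitely many unlabeled data, requires a separate analysis.

## Bibliography

Vittorio Castelli and Thomas M. Cover. On the exponential value of labeled samples. *Pattern Recognition Letters*, 16(1):105–111, 1995.

Philip Derbeko, Ran El-Yaniv, and Ron Meir. Explicit learning curves for transduction and application to clustering and compression algorithms. *Journal of Artificial Intelligence Research*, 22:117–142, 2004.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

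John L. Kelly, Jr. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

Dongha Kim. *Deep learning methodologies for semi-supervised and unsupervised cases*. PhD thesis, Seoul National University, 2019.

Dongha Kim, Yongchan Choi, and Yongdai Kim. Understanding and improving virtual adversarial training. *arXiv preprint arXiv:1909.06737*, 2019.

Philippe Rigollet. Generalization error bounds in semi-supervised classification under the cluster assumption. *Journal of Machine Learning Research*, 8:1369–1392, 2007.

Aad W. van der Vaart and Jon A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

Ian Waudby-Smith and Aaditya Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.

## Appendix A

Write $A=\mathcal X(\epsilon)$ and $\delta=\delta(\epsilon)$. Since $A$ is nonempty, $\gamma\le\epsilon<1$. A *labeling* is a map $h:A\to\{1,\dots,K\}$ that is constant on each cluster. It is *wrong* if it differs from $C^{Bayes}$ on some cluster.

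### A.1 Proof of Theorem 3.1

**[Step 1.]** *Every model in $\tilde{\mathcal F}$ induces a labeling, and $f^0\in\tilde{\mathcal F}$.*

Since $\xi\le\rho(\epsilon)$, the set $\mathcal X(f^0,\xi)$ misses $A=\{\max_kf^0_k>\epsilon\}$. By (R2), $u_{\epsilon,\xi}(f^0)=2$, the largest possible value. So $f^0\in\tilde{\mathcal F}$, and every $f\in\tilde{\mathcal F}$ has $u_{\epsilon,\xi}(f)=2$.

For such an $f$, the function $\max_kf_k$ is both above and below $\epsilon$ almost everywhere on the open set $A\cap\mathcal X(f,\xi)$. This set is therefore null, and hence empty. Thus $A$ misses $D(f)$, so $C(\cdot\,;f)$ is locally constant on $A$ by continuity. By (R1), it is constant on each cluster.

**[Step 2.]** *Wrong labelings are unlikely to be selected.*

Fix a wrong labeling $h$, and let

$$Z_i:=I\big(X_i\notin A\ \text{ or }\ Y_i=h(X_i)\big)-I\big(Y_i=C^{Bayes}(X_i)\big),\qquad E_h:=\Big\{\sum_{i=1}^nZ_i\ge0\Big\}.$$

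If $\hat f$ induces $h$, then $\sum_iZ_i\ge n\,l_n(\hat f)-n\,l_n(f^0)\ge0$, so $E_h$ occurs.

The conditional mean of $Z_i$ given $X_i$ is at most $1$ outside $A$, at most $-\epsilon$ on the clusters where $h$ is wrong, and $0$ on the others. Hence $\mathbb EZ_i\le\delta-\epsilon\mu=-\gamma$.

Let $t\in(0,1)$ satisfy $\mathbb EZ_i\le-t$. On $E_h$, pair each $-1$ among the $Z_i$ with a different $+1$. There are at most $n/2$ pairs. Each contributes $1-t^2$ to the product $\prod_i(1+tZ_i)$, and the unpaired factors are at least $1$. The product is always positive, so Markov's inequality and independence give

$$P^{(n)}(E_h)\le\frac{\mathbb E\prod_i(1+tZ_i)}{(1-t^2)^{n/2}}\le\frac{(1-t^2)^n}{(1-t^2)^{n/2}}\le e^{-nt^2/2}.\tag{A.1}$$

Let $p$ be the probability that $E_h$ occurs for some wrong $h$. Taking $t=\gamma$ gives $p\le K^me^{-n\gamma^2/2}$. Since $p\le1$,

$$p\le p^{1/m}\le Ke^{-n\gamma^2/(2m)}.$$

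If no such $E_h$ occurs, every maximizer $\hat f$ agrees with $C^{Bayes}$ on $A$, which has probability $1-\delta$. This proves (3.1) with $c_*=\gamma/\sqrt m$. $\square$

### A.2 Proof of Proposition 3.2

Condition 1 was not used in Step 1, in the reduction to the events $E_h$, or in deriving (A.1) from $\mathbb EZ_i\le-t$. It therefore suffices to show that $p\le Kmq$, where $q=e^{-nc_*^2/2}$. We may assume $Kmq\le1$.

Outside $A$, the conditional mean of $Z_i$ is $1-\max_kP^0_k(X_i)\le1-1/K$. So if $h$ is wrong on exactly $r\ge1$ clusters, then

$$\mathbb EZ_i\le(1-1/K)\delta-r\epsilon\mu\le-rc_*.$$

As $rc_*\le r\epsilon\mu\le\epsilon<1$, inequality (A.1) with $t=rc_*$ gives $P^{(n)}(E_h)\le q^{r^2}\le q^{2r-1}$. There are at most $\{(K-1)m\}^r$ such labelings. Using $(K-1)mq\le1$ and $q\le1/K$, we obtain

$$p\le\sum_{r\ge1}\{(K-1)mq\}^r\,q^{r-1}\le(K-1)mq\sum_{r\ge1}K^{1-r}=Kmq.\qquad\square$$

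### A.3 Role of the regularity properties

The following examples are not used in the proofs above. In both, $K=2$, $X$ is uniform on an interval with the usual metric, and $P_{f,\xi}$ is uniform on $\mathcal X(f,\xi)$. We specify a continuous function $g=P^0_1-P^0_2$ with $|g|<1$. The class-conditional densities are proportional to $1\pm g$, so they are continuous and positive, and $f^0=(g,-g)$.

**Without (R2).** Let $\mathcal X=[-1,1]$, $\epsilon=0.5$ and $\xi=0.1$. Let $g$ be odd and interpolate the following values linearly.

| $x$ | 0 | 0.05 | 0.1 | 0.5 | 1 |
|---|---|---|---|---|---|
| $g(x)$ | 0 | 0.5 | 0.5 | 0.75 | 0.5 |

The clusters $(-1,-0.1)$ and $(0.1,1)$ are connected, $\rho(\epsilon)=\xi$, and $\delta=0.1<0.225=\epsilon\mu$.

Take $\mathcal F=\{f^0,f^1\}$ with $f^1(x)=(-5x,5x)$. Then $u_{\epsilon,\xi}(f^0)=3/2$ and $u_{\epsilon,\xi}(f^1)=2$, so $\hat f=f^1$. This model disagrees with $C^{Bayes}$ almost everywhere, so the left side of (3.1) is $0$ for every $n$.

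**Without (R1).** Let $\mathcal X=[0,100]$ and $\epsilon=\xi=0.1$. Let $g$ interpolate the following values linearly.

| $x$ | 0 | 1 | 3 | 3.5 | 4 | 5 | 50 | 51 | 52 | 100 |
|---|---|---|---|---|---|---|---|---|---|---|
| $g(x)$ | 0.1 | 0.11 | 0.1 | 0.05 | 0.1 | 0.11 | 0.1 | −0.1 | −0.11 | −0.1 |

Take $(0,3)\cup(4,50)$ and $(51,100)$ as the two clusters. Then (R2) holds, $\rho(\epsilon)=0.5$, and $\delta=0.02<0.049=\epsilon\mu$.

Put $J=(3.1,3.9)$. Let $\mathcal F$ consist of $f^0$ and all continuous $f=(v,-v)$ such that

$$v=-g\ \text{ on }[0,3.1],\qquad |v|<\epsilon\ \text{ on }J,\qquad v=g\ \text{ on }[3.9,100].$$

For such an $f$, we have $|v|>\epsilon$ on $A$. Also $\mathcal X(f,\xi)\subset(3,4)\cup(50,51)$, where $|v|<\epsilon$. Hence $\tilde{\mathcal F}=\mathcal F$.

Almost surely the $X_i$ are distinct, so one of these models fits every label in $J$. Its accuracy minus $l_n(f^0)$ is an average of bounded i.i.d. variables with mean

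$$\Pr(X\in J,\,Y=2)-\mathbb E\big[g(X)I(X\le3.1)\big]\ \ge\ 0.008\cdot0.45-0.031\cdot0.11\ >\ 0.$$

By the law of large numbers, $\hat f\ne f^0$ with probability tending to $1$. In that case $\hat f$ disagrees with $C^{Bayes}$ on $(0,3)$, which has probability $0.03>\delta$. So the left side of (3.1) tends to $0$, and (3.1) cannot hold for any $c_*>0$.
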